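# NP-hardness of blind separation for identifiable, three-wise independent sources

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the computational cost of separating a square, noiseless, instantaneous mixture of $N$ identically distributed sources. For binary, $2^r$-PAM or uniform sources, polynomial-time methods are known when any four sources are independent. We prove that when only any three are independent, the problem is NP-hard in the worst case, under randomized reductions. This holds even if the sources are the unique solution of the pairwise independence criterion, can be estimated from polynomially many samples, and are nearly independent in every group of $N^\delta$, for a small $\delta>0$. Unless NP = RP, no polynomial-time algorithm can even guarantee an output in which some source carries a share $N^{-1+\varepsilon}$ of the power, whereas every output achieves $1/N$. For binary sources, it is coNP-complete to decide whether a given three-wise independent law is identifiable, and exact extraction takes exponential time under the randomized exponential time hypothesis. Finally, for every fixed $k\ge3$, we construct a non-Gaussian marginal law for which complete separation of identifiable $k$-wise independent sources is NP-hard in the same sense.

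**Keywords:** Blind source separation, Dependent sources, Independent component analysis, Constant modulus criterion, Computational complexity, Bent functions

## 1 Introduction

Independent component analysis (ICA) owes its place in blind source separation to two facts. The first is that mutually independent non-Gaussian sources are identifiable: any invertible transform with pairwise independent outputs restores them [1]. The second is that they can be computed. For sources with non-zero kurtosis, the kurtosis contrast has no spurious local maximum [2], and efficient algorithms exist under cumulant conditions [3–5].

Castella, Rafi, Comon and Pieczynski [6] asked which dependent sources can still be separated by the criteria of ICA. They determined the global optima of the kurtosis contrast for several families, and noted that an algorithm need not reach these optima. They also examined four binary phase shift keying (BPSK) sources whose product equals one, an example from [7]. Any three of these sources are independent, yet the constant modulus criterion has eight non-separating zeros.

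Later work has enlarged the class of identifiable models [8–10]. In particular, [10] proves generic identifiability under pairwise mean independence and searches for the solution by local descent. These results extend the first fact. Our subject is the second: when a weak form of independence does identify the sources, can they be found?

Known results leave this open. Optimizing a general tensor is NP-hard [11], but the hard instances do not come from a source model. The lower bounds of [12,13] use a nearly Gaussian marginal law that changes with the dimension, and that of [14] concerns a polynomial gap in the number of samples. In the other direction, binary sources can be separated by linear algebra when the constant 1 and the products $s_is_j$, $i<j$, are linearly independent [15]. We know of no earlier NP-hardness result for identifiable, square, noiseless mixtures of pairwise independent sources.

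Our starting point is that the eight spurious zeros found in [6] express a parity check. With a second constraint of the same kind, on sixteen points, we encode any Boolean circuit in a mixture whose BPSK representations correspond to the satisfying inputs. It follows that the question of [6] has no efficiently checkable answer, even for three-wise independent BPSK sources, unless P = NP.

Our main result, Theorem 1, shows that uniqueness of the solution does not help. It applies to BPSK, PAM and uniform sources, and to the mixtures of two Gaussians used in [6]. The hard sources are three-wise independent, all their small subfamilies are nearly independent, and minimizing the kurtosis is a valid and stable criterion. Nevertheless, unless NP = RP, no polynomial-time algorithm improves on an arbitrary output by a factor $N^\varepsilon$. For these marginal laws, the boundary of worst-case tractability thus lies exactly between three-wise and four-wise independence. Theorem 2 adds that no fixed order of independence makes complete separation tractable for all non-Gaussian laws.

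The proofs use bent functions [16] and the one-in-three relation [17]. The idea of encoding a witness so that a weak approximation reveals it is known in complexity theory [18,19].

Section 2 gives the model and the assumptions. Section 3 encodes circuits in BPSK sources, and Section 4 proves the main theorem. Section 5 treats higher orders of independence, and Section 6 concludes.

## 2 Mixture model

### 2.1 Linear mixture

We observe independent samples of

$$\mathbf x=\mathbf A\mathbf s,\tag{1}$$

where $\mathbf s$ has $N$ zero-mean, unit-variance, uncorrelated components and $\mathbf A$ is an unknown orthogonal matrix. Restricting $\mathbf A$ in this way only strengthens a hardness result.

A row vector $\mathbf b\ne0$ gives the output $y=\mathbf b\mathbf x=\mathbf g\mathbf s$, with $\mathbf g=\mathbf b\mathbf A$. The share of its power that is due to the strongest source is

$$\rho(\mathbf g)=\max_i g_i^2/\|\mathbf g\|^2 .$$

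One always has $\rho\ge1/N$, and $\rho=1$ means exact extraction. A matrix is *trivial* if it is a permutation times an invertible diagonal matrix.

Algorithms are randomized and return rational numbers. They know the marginal law of the sources and may request samples of $\mathbf x$ to any precision, paying for each digit read.

### 2.2 Notations and results used

Random variables are *$k$-wise independent* if any $k$ of them are mutually independent. The fourth cumulant of $y$ is $\kappa_4(y)$. The constant modulus criterion is $J(y)=\mathbb E\{(y^2-1)^2\}$. It equals $\kappa_4(y)+2$ when $y$ has zero mean and unit variance.

The equality NP = RP, widely believed false, would give randomized polynomial-time algorithms for all NP problems. The size of a Boolean circuit counts its gates and inputs. We use the following results.

- **Valiant–Vazirani** [20]. Suppose a randomized polynomial-time algorithm finds, with inverse polynomial probability, the satisfying input of every circuit that has exactly one. Then NP = RP.
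- **Goldreich–Levin** [19]. Let $z\in\mathbb F_2^m$. Suppose a randomized procedure, given a uniform $r\in\mathbb F_2^m$, returns $r\cdot z$ with probability at least $\frac12+\eta$. Then, in $\mathrm{poly}(m,1/\eta)$ steps and calls to it, one can produce a list containing $z$ with probability at least $1/2$.
- **Bonami's inequality** ([21], Chap. 9). A polynomial $P$ of degree $\nu$ in independent BPSK variables satisfies $\mathbb E P^{2q}\le(2q-1)^{q\nu}(\mathbb EP^2)^q$.

### 2.3 Assumptions on the sources

We call a zero-mean, unit-variance law $\mu$ *admissible* if it is one of the following:

- the uniform law on $2^r$ equally spaced levels ($2^r$-PAM, which is BPSK for $r=1$);
- the uniform law on an interval;
- the mixture $\frac12\mathcal N(\alpha,1-\alpha^2)+\frac12\mathcal N(-\alpha,1-\alpha^2)$, with $\alpha\in(0,1)$ rational.

Each of these is the law of a finite or geometrically convergent sum

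$$\sum_t\alpha_t\xi_t+\sigma\zeta\tag{2}$$

of independent terms, where the $\xi_t$ are BPSK and $\zeta$ is standard Gaussian. Its fourth cumulant is $\kappa=-2\sum_t\alpha_t^4<0$. We consider three assumptions.

**A1.** Every source has law $\mu$, and the sources are three-wise independent.

**A2.** For every unit vector $\mathbf g$, one has $\kappa_4(\mathbf g\mathbf s)\ge\kappa+|\kappa|\,(1-\rho(\mathbf g))/N^3$.

**A3.** Any $k\le N^\delta$ sources can be coupled with $k$ mutually independent variables of law $\mu$, so that the expected squared Euclidean distance between the two vectors is at most $N^{-\delta}$.

Under the first two assumptions, separation is statistically easy.

**Lemma 1.** *Assume A1 and A2.*

*(i) If $\mathbf G$ is invertible and $\mathbf G\mathbf s$ has pairwise independent components, then $\mathbf G$ is trivial.*

*(ii) Given $T$ samples, let $\mathbf B$ be an orthogonal matrix minimizing the sum of the empirical fourth moments of the components of $\mathbf B\mathbf x$. The rows $\mathbf g_j$ of $\mathbf B\mathbf A$ satisfy $\mathbb E\sum_j(1-\rho(\mathbf g_j))=O(N^6/\sqrt T)$.*

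*Proof.* (i) Normalize the rows of $\mathbf G$. The outputs $y_j$ are uncorrelated, so $\mathbf G$ is orthogonal and $\|\mathbf y\|=\|\mathbf s\|$. Pairwise independence on both sides gives

$$\sum_j(\kappa_4(y_j)+2)=\mathrm{Var}\{\|\mathbf s\|^2\}=N(\kappa+2).\tag{3}$$

By A2, every row has $\rho=1$.

(ii) Let $\Delta$ be the Frobenius error of the empirical fourth moment tensor. Then $\mathbb E\Delta^2\le\mathbb E\|\mathbf x\|^8/T=O(N^4/T)$. Comparing $\mathbf B$ with $\mathbf A^{\mathsf T}$ gives $\sum_j(\kappa_4(y_j)-\kappa)\le2N\Delta$, and A2 concludes. □

*Remark 1.* If the sources are four-wise independent, the fourth cumulant tensor of $\mathbf x$ is $\kappa\sum_i\mathbf a_i^{\otimes4}$, where the $\mathbf a_i$ are the columns of $\mathbf A$. Fourth-order methods such as those of [3,4] then apply as in ICA, and $\mathbf A$ can be estimated in polynomial time.

## 3 A class of three-wise independent BPSK sources

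### 3.1 Sources defined by constraints

Let $N=2^n$ with $n\ge6$ even. We index the coordinates of $\mathbb R^N$ by $\Gamma=\mathbb F_2^n$, whose canonical basis is $e_1,\dots,e_n$. A *flat* is an affine subspace of $\Gamma$. A *plane* is a flat of dimension two, that is, four distinct points with zero sum.

To $f:\Gamma\to\mathbb F_2$ we associate the unit row vector

$$\mathbf b_f=N^{-1/2}\big((-1)^{f(\gamma)}\big)_{\gamma\in\Gamma}.$$

For $a\in\Gamma$, we write $f+a$ for the function $\gamma\mapsto f(\gamma)+a\cdot\gamma$. The $N$ vectors $\mathbf b_{f+a}$ are orthonormal.

A *constraint* is a pair $(E,h)$, where $E$ is a flat of dimension 0, 2 or 4 and $h:E\to\mathbb F_2$. It provides one vector for each of the $2|E|$ affine functions $\ell:E\to\mathbb F_2$, namely

$$\mathbf x_{E,h,\ell}=\sqrt{N/|E|}\;(-1)^{h+\ell}\,\mathbf 1_E .\tag{4}$$

We say that $f$ *satisfies* the constraint if, for all $\ell$,

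$$\mathbf b_f\,\mathbf x_{E,h,\ell}=|E|^{-1/2}\sum_{\gamma\in E}(-1)^{f(\gamma)+h(\gamma)+\ell(\gamma)}=\pm1 .\tag{5}$$

In other words, $f+h$ is bent on $E$. This property is unchanged when an affine function is added to $f$. It always holds if $E$ is a point.

**Lemma 2.** *(i) If $E$ is a plane, $f$ satisfies $(E,h)$ if and only if $\sum_E(f+h)=1$.*

*(ii) Let $E$ have dimension four, with affine coordinates $u_1,\dots,u_4$, and let $h=u_1u_3+u_2u_4+u_1u_2u_3u_4$. Suppose that $f$ takes the values $0,\beta_1,\beta_2,\beta_3$ at the points where $(u_1u_2,u_3u_4)$ equals $(0,0),(1,0),(0,1),(1,1)$, respectively. Then $f$ satisfies $(E,h)$ if and only if exactly one of $\beta_1,\beta_2,\beta_3$ equals 1.*

*Proof.* (i) Four signs add up to $\pm2$ exactly when an odd number of them are negative, and $\sum_E\ell=0$. These sign patterns are the spurious solutions of ([6], Lemma 3).

(ii) On $E$ we have

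$$f+h=\beta_1u_1u_2+\beta_2u_3u_4+u_1u_3+u_2u_4+(\beta_1+\beta_2+\beta_3+1)u_1u_2u_3u_4 .$$

By (5), a bent function on $E$ takes the value 1 six or ten times. This number is even, so the coefficient of degree four must vanish: $\beta_1+\beta_2+\beta_3=1$.

In that case $f+h$ is a quadratic form. Squaring the sum in (5) shows that a quadratic form is bent exactly when its alternating bilinear form is non-degenerate. Here the Pfaffian is $\beta_1\beta_2+1$. Among the triples of odd parity, this excludes only $(1,1,1)$. □

Consider a system of at most $2N$ constraints. A *solution* is a function satisfying all of them. Add one-point constraints, with repetitions, until each point belongs to exactly $4N$ constraints. The vectors (4) then form a list $\mathcal X$ of $8N^2$ integer vectors of norm $\sqrt N$.

**Lemma 3.** *Let $\mathbf x$ be uniform on $\mathcal X$. Its law is symmetric and its covariance is the identity. Moreover:*

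*(i) If $f$ is a solution, the $N$ variables $s_a=\mathbf b_{f+a}\mathbf x$ are three-wise independent BPSK sources, and $\mathbf x$ is an orthogonal mixture of them.*

*(ii) If $f$ is the only solution up to affine functions, then for every unit vector $\mathbf g$,*

$$J(\mathbf g\mathbf s)\ge\frac{1-\rho(\mathbf g)}{32N^2}.\tag{6}$$

*In particular, A2 holds.*

*Proof.* Replacing $\ell$ by $\ell+1$ changes the sign of (4), so the law is symmetric. For each constraint, $\sum_\ell\mathbf x_{E,h,\ell}\mathbf x_{E,h,\ell}^{\mathsf T}=2N\operatorname{diag}(\mathbf 1_E)$. Summing over the constraints gives $8N^2\mathbf I$.

(i) The $s_a$ take the values $\pm1$ by (5). They are uncorrelated, and their moments of orders one and three vanish by symmetry. These moments determine the law of any three of them, which is therefore uniform on $\{\pm1\}^3$.

(ii) Write $\mathbf g\mathbf s=\mathbf b\mathbf x$, and choose $f'$ so that $\mathbf b_{f'}$ has the signs of $\mathbf b$. The one-point constraints at each point carry probability at least $1/(2N)$. Hence

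$$J\ge\frac1{2N}\sum_\gamma(Nb_\gamma^2-1)^2\ge\frac12\|\mathbf b-\mathbf b_{f'}\|^2.\tag{7}$$

If $f'$ is a solution, then $\mathbf b_{f'}$ extracts a source. So $1-\rho\le\|\mathbf b-\mathbf b_{f'}\|^2$, and (6) follows. It also follows from (7) if $\|\mathbf b-\mathbf b_{f'}\|\ge1/(4\sqrt N)$.

In the remaining case, take a constraint violated by $f'$. The numbers $\mathbf b_{f'}\mathbf x_{E,h,\ell}$ are multiples of $1/2$, have mean square one, and are not all $\pm1$. One of them thus has modulus at most $1/2$. Then $|\mathbf b\mathbf x|\le3/4$ for two opposite vectors of the list, and

$$J\ge\frac{2}{8N^2}\Big(\frac7{16}\Big)^2\ge\frac1{32N^2}.$$

Finally, (6) implies A2 because $\kappa=-2$ and $N\ge64$. □

### 3.2 Encoding a circuit

The next lemma turns satisfying inputs into solutions. It also prescribes the solutions outside a small set, which will be needed in Section 4.

**Lemma 4.** *There is an absolute constant $c_0$ with the following property. Let $C$ be a circuit of size $L$ with input $z\in\mathbb F_2^m$. Let $r:\Gamma\to\mathbb F_2^m$ be a map whose increments $r(\gamma)+r(\gamma+e_i)$ take at most $K$ values. Suppose that $N\ge c_0KL$.*

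*In time polynomial in $N$, one can construct a system of at most $2N$ constraints and a set $S\subset\Gamma$ with $|S|\le c_0nKL$ such that:*

*(i) the solutions modulo affine functions are in bijection with the satisfying inputs of $C$, and the bijection is computable in polynomial time in both directions;*

*(ii) the class associated with $z$ contains a function $f_z$ such that $f_z(\gamma)+r(\gamma)\cdot z$ is constant outside $S$.*

*Proof.* **Clauses.** Append to $C$ gates computing $r'\cdot z$ for every increment $r'$. The result can be written with $O(KL)$ AND and NOT gates.

Let $\mathcal R$ be the relation "exactly one of three bits equals 1". Replace each gate $w=u\wedge v$ by the clauses

$$\mathcal R(\bar u,w,w_1),\qquad\mathcal R(\bar v,w,w_2),\qquad\mathcal R(w_1,w_2,w_3),$$

where $w_1,w_2,w_3$ are new variables. For given $u,v$, these clauses have exactly one solution, and in it $w=u\wedge v$. Add the clause $\mathcal R(o,0,0)$, where $o$ is the output of $C$.

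We now have $O(KL)$ clauses in variables $z_1,\dots,z_{m'}$, with $m'=O(KL)$. Their satisfying assignments correspond bijectively to the satisfying inputs of $C$. Put $z_0=0$, and call $z_v+\beta$ a *literal* for $0\le v\le m'$ and $\beta\in\mathbb F_2$. Each entry of a clause is a literal, and so is each value $r'\cdot z$.

**Layout.** Let $\Gamma_0$ be the span of $e_1,\dots,e_d$. Split it into $\Gamma_{\rm even}$ and $\Gamma_{\rm odd}$ according to the parity of the weight. Take $d$ just large enough for $\Gamma_{\rm odd}$ to contain disjoint four-dimensional flats, one for each clause, and further points $p_0,\dots,p_{m'}$. Then $2^d=O(KL)$, so $n\ge d+2$ if $c_0$ is large enough. Set

$$S=\Gamma_0+\{0,e_{d+1},\dots,e_n\}.$$

**Constraints.** By Lemma 2(i), we may prescribe the sum of $f$ over any plane.

(a) Fix a basis of $\Gamma_{\rm even}$. For each $\gamma$ that is a sum of at least two basis vectors, let $u$ be one of them, and prescribe the sum 0 on $\{0,u,\gamma+u,\gamma\}$. These constraints hold exactly when $f$ is affine on $\Gamma_{\rm even}$.

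There is then a unique affine function whose addition makes $f$ vanish on $\Gamma_{\rm even}$, at $p_0$, and at the points $p_0+e_i$ with $i>d$. We assume $f$ normalized in this way and put $z_v=f(p_v)$.

(b) Assign a literal to every point $\gamma$ of $\Gamma_{\rm odd}$ other than the $p_v$. In the flat of a clause, follow the pattern of Lemma 2(ii), with $\beta_1,\beta_2,\beta_3$ the entries of the clause. Elsewhere, use the literal 0. If $\gamma$ receives $z_v+\beta$, prescribe the sum $\beta$ on $\{0,\gamma+p_v,p_v,\gamma\}$. Since $\gamma+p_v\in\Gamma_{\rm even}$, this says $f(\gamma)=z_v+\beta$.

(c) On the flat of each clause, impose the constraint of Lemma 2(ii). Given (b), it holds exactly when the clause does.

(d) For $i>d$ and $\gamma\in\Gamma_0\setminus\{p_0\}$, prescribe the sum 0 on

$$\{\gamma+e_i,\ p_0+e_i,\ \gamma,\ p_0\}\ \text{ if }\gamma\in\Gamma_{\rm even},\qquad\{\gamma+e_i,\ p_0+e_i,\ \gamma+p_0,\ 0\}\ \text{ if }\gamma\in\Gamma_{\rm odd}.$$

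This says that $f=0$ on $S\setminus\Gamma_0$. Consequently,

$$f(p_v)+f(p_v+e_i)=z_v\qquad\text{for all $v$ and all }1\le i\le n.\tag{8}$$

(e) The set $\Gamma\setminus S$ consists of the points with at least two ones among their last $n-d$ coordinates. It is connected in the hypercube graph, since each of its points can be joined within it to $(1,\dots,1)$. Choose a spanning tree. For an edge $\{\gamma,\gamma+e_i\}$ of the tree, let $z_v+\beta$ be the literal giving $(r(\gamma)+r(\gamma+e_i))\cdot z$. Prescribe the sum $\beta$ on $\{\gamma,\gamma+e_i,p_v,p_v+e_i\}$. By (8), this says that $f$ and $r\cdot z$ have the same increment along the edge. Finally, prescribe the sum 0 on $\{0,e_{n-1},e_n,e_{n-1}+e_n\}$, which fixes $f$ at one vertex of the tree.

Thus every assignment $(z_v)$ satisfying the clauses extends to exactly one normalized solution, and every normalized solution arises in this way. This proves (i), and (e) gives (ii). Each plane determines $f$ at one new point, so there are at most $N$ planes. There are also at most $N$ constraints of type (c). □

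### 3.3 First consequences

We first take $r=0$, so that $K=1$ and $N$ can be chosen of order $L$.

**Proposition 1.** *The input is a list of vectors of $\{\pm1\}^N$ whose uniform law satisfies A1 with BPSK marginals. Each of the following properties is coNP-complete to decide:*

*(i) the only outputs with $J=0$ are the sources, up to sign;*

*(ii) the only invertible matrices $\mathbf G$ for which $\mathbf G\mathbf s$ has pairwise independent components are trivial.*

*Proof.* If (i) fails, the offending output takes only the values $\pm1$. If (ii) fails, the same is true of all the normalized outputs, by (3). In both cases, the values of these outputs on the list form a certificate that can be checked by linear algebra. So both problems are in coNP.

Given a circuit $C$, let $C'(z,w)$ accept if $w=1$ and $C(z)=1$, or if $w=0$ and $z=0$. Apply Lemma 4 to $C'$. Its known satisfying input gives a solution $f$. Express the list $\mathcal X$ in the basis $(\mathbf b_{f+a})$, which yields sources satisfying A1.

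If $C$ is unsatisfiable, Lemmas 3(ii) and 1(i) give both properties. Otherwise there is a second class of solutions, and both properties fail by Lemma 3(i). □

BPSK sources satisfying A2 can be found by exhaustive search: choose $N$ linearly independent observations and try the $2^N$ possible sign patterns of the output. This is optimal up to the constant in the exponent, under the *randomized exponential time hypothesis*. That hypothesis states that, for some $c>0$, no randomized algorithm decides 3-SAT on $m$ variables in time $O(2^{cm})$.

**Proposition 2.** *Under the randomized exponential time hypothesis, there is $c>0$ such that no algorithm running in time $O(2^{cN})$ achieves $\rho>1-1/N$ with probability at least $1/2$ for all mixtures of BPSK sources satisfying A1 and A2.*

*Proof.* Suppose that such an algorithm exists for every $c>0$. Consider the mixture built from a circuit with exactly one satisfying input. If $\rho>1-1/N$, then $\mathbf b$ has the signs of one of the vectors $\pm\mathbf b_{f+a}$, since one wrong sign would already limit the squared correlation to $1-1/N$. So $\mathbf b$ reveals the input.

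By the sparsification lemma [22], for every $\eta>0$, a 3-CNF formula on $m$ variables is equivalent to a disjunction of at most $2^{\eta m}$ such formulas, each with $O_\eta(m)$ clauses. They can be computed in time $2^{\eta m}\mathrm{poly}(m)$. If the original formula has exactly one satisfying input, so does one of the new formulas, and its mixture has $N=O_\eta(m)$.

Uniquely satisfiable 3-CNF formulas can therefore be solved in time $O(2^{3\eta m})$ for every $\eta>0$. By [23], this implies that 3-SAT has randomized algorithms of time $O(2^{\eta m})$ for every $\eta>0$, contrary to the hypothesis. □

## 4 Nearly independent sources that cannot be extracted

The sources of Section 3.3 have two weaknesses. Some groups of four are strongly dependent, and much of a solution $f$ is easy to guess. We now remove both.

### 4.1 A partition into flats

We use a standard property of the cube map in characteristic two (see, e.g., [24]).

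**Lemma 5.** *Let $\mathbb K$ be a field whose cardinality is an odd power of 2, and let $U\subset\mathbb K$ be an $\mathbb F_2$-subspace with $R$ elements. The sets*

$$F_\theta=\{(u,\ u^3+(u+\theta)^3):u\in U\},\qquad\theta\in\mathbb K,$$

*are flats that partition $U\times\mathbb K$. A non-zero linear form is constant on at most a fraction $2/R$ of them.*

*Proof.* The second coordinate equals $\theta^3+u^2\theta+u\theta^2$, which is affine in $u$. Cubing is a bijection of $\mathbb K$, so the flats form a partition.

A linear form can be written $\lambda(u)+\mathrm{Tr}(\beta v)$, with $\beta\in\mathbb K$. It is constant on $F_\theta$ exactly when, for all $u\in U$,

$$\lambda(u)=\mathrm{Tr}\big(\beta(u^2\theta+u\theta^2)\big)=\mathrm{Tr}\big((\beta^2u^4+\beta u)\theta^2\big).\tag{9}$$

For a non-zero form with $\beta=0$, this never happens. If $\beta\ne0$, the right-hand side is bilinear in $(u,\theta)$. It vanishes for all $\theta$ only if $u=0$ or $\beta u^3=1$, that is, for two values of $u$. Its rank on $U\times\mathbb K$ is thus at least $\dim U-1$, and (9) holds for at most a fraction $2/R$ of the values of $\theta$. □

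### 4.2 The sources

Fix an even integer $\nu\ge4$ and put $\delta=1/(5\nu^2)$. Let $C$ be a circuit of size $L$ with exactly one satisfying input $z\in\mathbb F_2^m$. Throughout this section, $L$ is large in terms of the fixed constants.

Let $R$ be the odd power of 2 with $L\le R<4L$, and take $|\mathbb K|=M=R^{\nu-1}$ in Lemma 5. Set

$$\Gamma=(U\times\mathbb K)^\nu,\qquad N=R^{\nu^2},$$

with each basis vector $e_i$ lying in a single factor. For $\boldsymbol\theta\in\mathbb K^\nu$, let $F_{\boldsymbol\theta}=F_{\theta_1}\times\dots\times F_{\theta_\nu}$. These $M^\nu$ flats have $R^\nu$ points each and partition $\Gamma$. A non-zero linear form is again constant on at most a fraction $2/R$ of them.

Given any table of vectors $r_{j,\theta}\in\mathbb F_2^m$, for $1\le j\le\nu$ and $\theta\in\mathbb K$, define

$$r(\gamma)=r_{1,\theta_1}+\dots+r_{\nu,\theta_\nu}\qquad\text{for }\gamma\in F_{\boldsymbol\theta}.\tag{10}$$

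A step $e_i$ changes at most one term, so $K\le\nu M^2$. Lemma 4 gives a list $\mathcal X$, a solution $f=f_z$, and a set $S$ with

$$|S|\le c_0n\nu M^2L\le R^{2\nu}=N^{2/\nu}.\tag{11}$$

The function $f$ is constant on every flat $F_{\boldsymbol\theta}$ that avoids $S$.

We draw a vector $\mathbf x^0$ as follows. With probability $1/R$, it is uniform on $\mathcal X$. Otherwise, choose $F=F_{\boldsymbol\theta}$ uniformly.

- If $F$ meets $S$, let $\mathbf x^0=\pm\sqrt N\,\mathbf 1_{\{\gamma\}}$, with a uniform sign and a uniform $\gamma\in F$.
- If $F$ avoids $S$, let
$$\mathbf x^0=\frac{\sqrt N}{|F|}\sum_\ell\xi_\ell\,(-1)^\ell\,\mathbf 1_F.\tag{12}$$
Here $\ell$ runs over the $|F|$ affine functions on $F$ that vanish at a fixed point, and the $\xi_\ell$ are independent BPSK variables.

Finally, with the coefficients of (2), let

$$\mathbf x=\sum_t\alpha_t\mathbf x^{0,t}+\sigma\boldsymbol\zeta,$$

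where the $\mathbf x^{0,t}$ are independent copies of $\mathbf x^0$ and $\boldsymbol\zeta$ is an independent standard Gaussian vector. The vector $\mathbf x$ can be sampled in polynomial time from $C$ and the table, without knowing $z$.

**Lemma 6.** *For every table, the sources $s_a=\mathbf b_{f+a}\mathbf x$, $a\in\Gamma$, satisfy A1, A2 and A3.*

*Proof.* We first treat $s_a^0=\mathbf b_{f+a}\mathbf x^0$.

Given $F$, the law of $\mathbf x^0$ is symmetric with covariance $(N/|F|)\operatorname{diag}(\mathbf 1_F)$, whether or not $F$ meets $S$. With Lemma 3, this shows that $\mathbf x^0$ is symmetric with identity covariance.

In the case (12), $f$ is constant on $F$, so orthogonality of characters gives

$$s_a^0=\pm\xi_{\ell_a}.\tag{13}$$

Here $\ell_a$ agrees on $F$ with $a\cdot\gamma$ up to a constant, and the sign does not depend on $\xi$. In the other cases, too, $s^0_a=\pm1$. As in Lemma 3(i), the $s_a^0$ are three-wise independent BPSK variables.

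The list $\mathcal X$ has weight $1/R$. By (6), every unit vector $\mathbf g$ therefore satisfies

$$\kappa_4(\mathbf g\mathbf s^0)+2\ge\frac{1-\rho(\mathbf g)}{32RN^2}\ge\frac{2(1-\rho(\mathbf g))}{N^3}.\tag{14}$$

Now take distinct indices $a_1,\dots,a_k$, with $2\le k\le N^\delta=R^{1/5}$. By (13), the corresponding sources are independent BPSK variables given $F$, provided that $F$ avoids $S$ and no form $a_i+a_j$, $i\ne j$, is constant on $F$. The probability that no such flat is drawn is at most

$$\frac1R+\frac{|S|}{M^\nu}+\binom k2\frac2R\le\frac{k^2}R.$$

Replacing the $k$ sources by fresh independent signs on that event gives a coupling. Its expected squared distance is at most $4k^3/R\le N^{-\delta}$.

It remains to pass to $\mathbf s$, which is the sum of the $\alpha_t\mathbf s^{0,t}$ and of an isotropic Gaussian vector. Its marginals are $\mu$, and sums of independent vectors preserve three-wise independence. This is A1. Cumulants add, so (14) gives A2. For A3, couple the copies independently and keep the Gaussian part. The differences are independent and centered, and $\sum_t\alpha_t^2\le1$, so the same bound holds. □

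### 4.3 Hardness of extraction

**Theorem 1.** *Let $\mu$ be admissible and $0<\varepsilon<1$. There is $\delta>0$ with the following property.*

*Suppose that a polynomial-time algorithm, for some constant $c\ge0$ and for every mixture (1) of sources satisfying A1, A2 and A3, returns with probability at least $N^{-c}$ a vector $\mathbf b$ such that*

$$\rho(\mathbf b\mathbf A)\ge N^{-1+\varepsilon}.$$

*Then NP = RP. This holds even if the algorithm is also given a program that samples $\mathbf x$.*

*Remark 2.* The exponent $-1$ is optimal, since $\rho\ge1/N$ always. Assumption A2 concerns the signed kurtosis, which is the natural criterion when the sources are known to have $\kappa<0$. We do not claim that $|\kappa_4|$ is a contrast for these sources.

*Proof.* Take an even $\nu\ge4/\varepsilon$ and $\delta=1/(5\nu^2)$. Let $C$ have exactly one satisfying input $z$. Draw the entries $r_{j,\theta}$ of the table independently and uniformly, and run the algorithm on the mixture of Section 4.2. Its dimension $N$ is polynomial in $L$, and Lemma 6 applies to every table. Normalize the answer to a unit vector $\mathbf b$, using any unit vector if the answer is invalid.

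**Step 1: a large value of a polynomial.** With probability at least $N^{-c}$, there is $a\in\Gamma$ such that

$$\Big|\sum_\gamma b_\gamma(-1)^{f(\gamma)+a\cdot\gamma}\Big|\ge N^{\varepsilon/2}.\tag{15}$$

Fix one $a$ for which (15) has probability at least $N^{-c-1}$. Put

$$v_{\boldsymbol\theta}=R^{-\nu/2}\sum_{\gamma\in F_{\boldsymbol\theta}}b_\gamma(-1)^{a\cdot\gamma},\qquad P(\chi)=\sum_{\boldsymbol\theta}v_{\boldsymbol\theta}\,\chi_{1,\theta_1}\cdots\chi_{\nu,\theta_\nu},$$

where $\chi=(\chi_{j,\theta})$ is a family of signs. By the Cauchy–Schwarz inequality, $\sum v_{\boldsymbol\theta}^2\le1$.

Let $\chi^*_{j,\theta}=(-1)^{r_{j,\theta}\cdot z}$. By Lemma 4(ii), replacing $f(\gamma)$ by $r(\gamma)\cdot z$ changes the left-hand side of (15) by at most $2\sqrt{|S|}$. Hence, by (10) and (11), inequality (15) implies

$$|P(\chi^*)|\ge N^{-1/(2\nu)}\big(N^{\varepsilon/2}-2N^{1/\nu}\big)\ge N^{\varepsilon/4}.$$

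With the constant $q=\lceil2(c+2)/\varepsilon\rceil$, we obtain

$$\mathbb E\{P(\chi^*)^{2q}\}\ge N^{q\varepsilon/2-c-1}\ge N.\tag{16}$$

The expectation is over the table, the samples and the randomness of the algorithm.

**Step 2: a correlated coefficient.** Using $\chi_{j,\theta}^2=1$, expand

$$P(\chi)^{2q}=\sum_Iw_I\prod_{(j,\theta)\in I}\chi_{j,\theta}.$$

The sets $I$ range over a fixed family of at most $N^{2q}$ sets. The coefficients $w_I$ are computable from $\mathbf b$ and $a$ in polynomial time.

For fixed $\mathbf b$, the coefficient $w_\emptyset$ is the average of the non-negative function $P^{2q}$ over all signs. So $|w_I|\le w_\emptyset$ for every $I$, and Bonami's inequality gives $w_\emptyset\le W$, where $W=(2q-1)^{q\nu}$ is a constant.

Write $r_I=\sum_{(j,\theta)\in I}r_{j,\theta}$. By (16), the non-empty sets contribute at least $N-W\ge1$ to the expectation. Some fixed $I\ne\emptyset$ therefore satisfies

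$$\mathbb E\{w_I\,(-1)^{r_I\cdot z}\}\ge N^{-2q}.\tag{17}$$

**Step 3: recovering $z$.** Given $r'\in\mathbb F_2^m$, draw the table uniformly subject to $r_I=r'$, run the algorithm, and compute $w_I$. Return the bit 0 with probability $(1+w_I/W)/2$, and 1 otherwise.

If $r'$ is uniform, so is the table, because $I\ne\emptyset$. By (17), the returned bit equals $r'\cdot z$ with probability at least $\frac12+N^{-2q}/(2W)$. The Goldreich–Levin theorem then gives, in polynomial time, a list that contains $z$ with probability at least $1/2$.

We do not know $a$ and $I$, but there are only polynomially many choices. We try all of them and test each candidate on $C$. The Valiant–Vazirani theorem now gives NP = RP. □

## 5 Higher orders of independence

Remark 1 relies on a non-zero fourth cumulant. For mutually independent sources, a non-zero cumulant of any fixed order above two suffices for polynomial-time separation, provided that all moments are finite [5]. We show that no fixed order of independence can replace mutual independence in that statement.

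### 5.1 A block with two representations

Fix $k\ge3$, and let $D>k^2$ be a power of 4. In $\mathbb R^D$, let $\mathcal B^0$ be the canonical basis and $\mathcal B^1$ the normalized Walsh–Hadamard basis. For $\beta\in\{0,1\}$, let $V^\beta$ be the set of vectors with at most $k$ non-zero coordinates in $\mathcal B^\beta$.

Inner products between the two bases equal $\pm D^{-1/2}$. The projection from the span of $k$ vectors of one basis to the span of $k$ vectors of the other thus has norm at most $k/\sqrt D<1$. Hence $V^0\cap V^1=\{0\}$, even over $\mathbb C$; this is the uncertainty principle of [25].

By the Nullstellensatz, there is an even $d\ge4$ such that every homogeneous polynomial $P$ of degree at least $d$ splits as

$$P=P^0+P^1,\qquad P^\beta=0\text{ on }V^\beta,\tag{18}$$

with both parts homogeneous of the same degree. The parts can be taken rational if $P$ is.

Let $Q^\beta$ be the elementary symmetric polynomial of degree $k+1$ in the squared coordinates in $\mathcal B^\beta$. It is non-negative, and its real zero set is $V^\beta$.

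**Lemma 7.** *For small rational $\eta>0$, put $\phi(t)=e^{-t^2}+\eta t^de^{-t^2/2}$. There is a characteristic function on $\mathbb R^D$ of the form*

$$\Phi(\omega)=e^{-\|\omega\|^2}+H(\omega)e^{-\|\omega\|^2/2}+\eta\|\omega\|^2Q^0(\omega)Q^1(\omega)e^{-\|\omega\|^2/4},\tag{19}$$

*with $H$ explicit and of polynomial growth, such that for both values of $\beta$, $\Phi=\prod_i\phi(t_i)$ on $V^\beta$, where the $t_i$ are the coordinates in $\mathcal B^\beta$.*

*Proof.* Let $\pi_I^\beta$ be the projection onto the vectors of $\mathcal B^\beta$ indexed by $I$. For a function $F$, set

$$\Pi^\beta F(\omega)=\sum_{|I|\le k}\ \sum_{I'\subset I}(-1)^{|I\setminus I'|}F(\pi^\beta_{I'}\omega).$$

The inner sum vanishes unless $I$ lies in the support of $\omega$. By Möbius inversion, $\Pi^\beta F=F$ on $V^\beta$. Define

$$H^\beta=\Pi^\beta\Big[\prod_i(e^{-t_i^2/2}+\eta t_i^d)-e^{-\|\omega\|^2/2}\Big].$$

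This is a combination, with coefficients $O(\eta)$, of the functions

$$\prod_{i\in I_1}t_i^d\prod_{i\in I_2}e^{-t_i^2/2},\qquad I_1\ne\emptyset,\quad I_1\cap I_2=\emptyset,\quad|I_1|+|I_2|\le k.\tag{20}$$

Hence $\Pi^{1-\beta}H^\beta$ is a combination, with coefficients $O(\eta)$, of finitely many fixed functions

$$P(\omega)e^{-\omega^{\mathsf T}\Sigma\omega/2},\qquad0\preceq\Sigma\preceq(k^2/D)\mathbf I,\tag{21}$$

where $P$ is homogeneous of even degree at least $d$.

Replace each such $P$ by its part $P^\beta$ from (18), and call the result $\tilde H^\beta$. It vanishes on $V^\beta$ and equals $H^\beta$ on $V^{1-\beta}$. Therefore $H=\sum_\beta(H^\beta-\tilde H^\beta)$ equals $H^\beta$ on $V^\beta$, and (19) has the required restrictions.

It remains to check positivity. Let $p$ be the density of $\mathcal N(0,2\mathbf I)$, whose characteristic function is $e^{-\|\omega\|^2}$. Multiplied by $e^{-\|\omega\|^2/2}$, the function (20) becomes a product of one-dimensional factors $t^de^{-t^2/2}$, $e^{-t^2}$ and $e^{-t^2/2}$. Its inverse Fourier transform is thus bounded by a multiple of $p$. The terms coming from (21), and the last term of (19), give polynomials times Gaussian densities of covariance strictly below $2\mathbf I$. They obey the same bound.

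All these terms are real and even. The inverse transform of $\Phi$ is therefore $(1+O(\eta))p$, uniformly, and it is positive for small $\eta$. Its integral is $\Phi(0)=1$. □

### 5.2 Hardness of complete separation

An algorithm *separates* a mixture if it returns $N$ outputs such that each source carries more than $3/4$ of the power of one of them.

**Theorem 2.** *For every $k\ge3$, there is a non-Gaussian law $\mu_k$, with a smooth density and finite moments of all orders, that has the following property.*

*Consider $k$-wise independent sources of law $\mu_k$ such that, for invertible $\mathbf G$, the vector $\mathbf G\mathbf s$ is three-wise independent only if $\mathbf G$ is trivial. Unless NP = RP, no polynomial-time algorithm separates every mixture (1) of such sources with inverse polynomial probability. This holds even if it is also given the characteristic function of $\mathbf x$ in closed form.*

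*Proof.* **Construction.** Turn a circuit into a 3-CNF formula by introducing one variable for each gate, and write the literal of any one-literal clause twice. Replace the occurrences of each variable by distinct copies, linked by a cycle of implications. This preserves the number of satisfying assignments. Each clause now contains two or three distinct variables, and each variable $v$ lies in $n_v\le3$ clauses.

Give each variable a block $\omega_v\in\mathbb R^D$. A clause $c$ states that $z_v=\beta_{c,v}$ for at least one of its variables. Let $\omega_c$ collect the blocks of these variables, and put

$$\Psi_c=e^{-\|\omega_c\|^2}+\eta\,e^{-\|\omega_c\|^2/2}\prod_{v\in c}Q^{\beta_{c,v}}(\omega_v).$$

As in Lemma 7, this is a characteristic function when $\eta$ is small in terms of $k$. Let $\mathbf x$ have the characteristic function

$$\Xi(\omega)=\prod_v\Phi(\omega_v)e^{-(3-n_v)\|\omega_v\|^2}\prod_c\Psi_c .\tag{22}$$

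Its covariance is $8\mathbf I$, and we ignore this scale factor. The vector $\mathbf x$ is a sum of independent vectors with finitely many fixed, explicit densities, each bounded by a multiple of a Gaussian density. It can thus be sampled in polynomial time by rejection.

**Satisfying assignments give sources.** To an assignment $z$, associate the basis that uses $\mathcal B^{z_v}$ in block $v$. Suppose that $z$ satisfies the formula, and that $\omega$ has at most $k$ non-zero coordinates $t_i$ in this basis. In every $\Psi_c$, one of the factors $Q$ vanishes. So $\Xi=\prod_i\phi(t_i)e^{-3t_i^2}$.

The coordinates of $\mathbf x$ in this basis are therefore $k$-wise independent. They share the non-Gaussian characteristic function $\phi(t)e^{-3t^2}$, which defines $\mu_k$ up to scale.

**There are no other sources.** Let $\mathbf B$ be invertible, with $\mathbf B\mathbf x$ three-wise independent. After normalizing its rows, $\mathbf B$ is orthogonal. Take two rows $\mathbf u,\mathbf u'$ and restrict (22) to the plane $\omega=\tau\mathbf u+\tau'\mathbf u'$.

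Along almost every ray to infinity, each factor of (22) is asymptotic to a non-zero homogeneous polynomial in $(\tau,\tau')$ times the exponential of a quadratic form. Neither depends on the ray. For $\Psi_c$, the second term dominates unless it vanishes identically on the plane. For $\Phi(\omega_v)$, there are two cases.

1. If $Q^0Q^1(\omega_v)$ does not vanish identically, the polynomial is $\eta\|\omega_v\|^2Q^0Q^1(\omega_v)$.
2. Otherwise, $\omega_v$ stays in one set $V^\beta$. The polynomial is then the product of the $\eta t_i^d$ over those coordinates $t_i$ of $\omega_v$ in $\mathcal B^\beta$ that do not vanish identically.

Let $P$ be the product of the polynomials of all the factors. Independence of the two outputs gives

$$\Xi(\tau,\tau')\,\Xi(\upsilon,\upsilon')=\Xi(\tau,\upsilon')\,\Xi(\upsilon,\tau').$$

Take generic arguments and multiply all four by $\lambda\to\infty$. The powers of $\lambda$ cancel, so the exponents must balance, and $P$ satisfies the same identity. Thus $P$ is a function of $\tau$ times a function of $\tau'$. Being homogeneous, it is a monomial, and so is each of its factors.

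Suppose that the components $\mathbf u_v,\mathbf u_v'$ in block $v$ are both non-zero. Then $\|\tau\mathbf u_v+\tau'\mathbf u'_v\|^2$ is not a monomial, so case 2 holds. The two components lie in the same $V^\beta$. They have disjoint supports in $\mathcal B^\beta$, since each non-zero $t_i$ is a monomial.

The non-zero components of the rows of $\mathbf B$ in block $v$ span $\mathbb R^D$. Since $V^0\cap V^1=\{0\}$, they all lie in one $V^\beta$, and their supports are pairwise disjoint. So there are exactly $D$ of them, each a multiple of a different vector of $\mathcal B^\beta$. Orthogonality of $\mathbf B$ gives $\sum_{\mathbf u}\mathbf u_v^{\mathsf T}\mathbf u_v=\mathbf I$. These $D$ components thus have norm one, and their rows lie entirely in block $v$. Up to signs and order, $\mathbf B$ is the basis associated with some assignment $z$.

Suppose that $z$ violates a clause, and pick one output in each block of that clause. On the span of these two or three rows, $\Xi$ is the product of their positive marginal characteristic functions and of the factors $e^{\|\omega_c\|^2}\Psi_c$. Indeed, these factors equal 1 on the axes, since each clause has at least two variables. Every factor is at least 1, and that of the violated clause exceeds 1 when no coordinate is zero. The chosen outputs are therefore dependent, a contradiction.

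**Reduction.** If the circuit has exactly one satisfying input, the mixture meets the assumptions of the theorem. Distinct vectors among all the candidate bases have inner products of modulus at most $1/4$. A unit vector therefore has squared inner product above $3/4$ with at most one of them. So a separation reveals the basis of every block, and hence the satisfying input. The Valiant–Vazirani theorem concludes. □

## 6 Conclusion

Independence plays two roles in ICA: it identifies the sources, and it makes them computable. We have shown that the first can survive when the second is lost. For BPSK, PAM and uniform sources, four-wise independence allows polynomial-time separation. With three-wise independence, it is NP-hard to improve appreciably on an arbitrary output, even when the solution is unique and stable and all small groups of sources are nearly independent. A proof that a contrast remains valid for dependent sources therefore needs a separate argument before it yields an efficient method.

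These are worst-case statements about the joint law of the sources, and they do not preclude efficient methods for typical dependence. Two questions remain open. Theorem 1 does not cover laws with positive kurtosis, such as the Laplace law. Theorem 2 concerns complete separation for a specially built marginal law, and we do not know whether approximate extraction of a single source is also hard for every $k$.
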